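# Distributed Iterative Thresholding in Exact Arithmetic: Exponential Delay in the Network Size and EXP-Hardness of the Detected Support

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed iterative Thresholding (DiT) estimates the common support of jointly sparse signals, and its support estimates are known to stabilize. We show how far this guarantee can be strengthened for worst-case rational data in exact arithmetic. On every connected $d$-regular network of $V$ nodes, with $d\ge3$ fixed, DiT can need $2^V$ iterations to reach the correct support, even when the local data come from a fixed finite list. For such lists, $2^{O(V)}$ iterations always suffice for the estimates to stabilize. When the local dimension grows, deciding whether DiT finds the true support is EXP-hard, so no polynomial-time algorithm decides it. Both lower bounds use noiseless instances that each node could solve alone by basis pursuit.

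**Index Terms**— Compressed sensing, joint sparsity, distributed algorithms, iterative thresholding, lower bounds.

## 1. INTRODUCTION

Fosson, Matamoros, Antón-Haro and Magli [1] introduced DiT for the joint sparsity model JSM-2. Each node runs a thresholded gradient iteration and adapts its thresholds to support indicators averaged over two hops. They proved that the support estimates converge, but gave no rate and no description of the limit. A later variant [2] enforces stabilization by capping the number of switches.

More is known for centralized Iterative Hard Thresholding (IHT) [3]. The closest quantitative result is due to Lu [4, Theorem 3.4]. He bounds the number of support changes, and also the number of iterations when the loss is strongly convex and no restricted minimizer lies on a threshold. Other descent methods have exponential transients [5], and predicting the simplex and $k$-means methods is PSPACE-complete [8, 9]. These hardness results exclude efficient prediction only if P $\ne$ PSPACE.

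In this paper, we first determine how the worst-case stabilization time of DiT depends on the network size: it is $2^{\Theta(V)}$ for fixed degree and bounded rational local data. This holds even on expanders, and although there are only $O(V)$ support switches. We then prove that the outcome of DiT, and of IHT, is EXP-hard to predict. Hence, unconditionally, no efficiently checkable condition characterizes the instances on which DiT succeeds. We have not found either result in the literature. Both lower bounds rely on exact ties with a threshold, and make no claim about random matrices or finite precision.

Several ideas are borrowed. Binary counters drive symmetric Hopfield networks in [6]; analog symmetric networks with an external clock are universal [7]. The code for stacks comes from [11], and storing stacks in time differences from [12]. Bounding linear phases by separation of algebraic numbers follows [10]. Our main addition is a reusable gadget that multiplies time intervals inside a convergent thresholding iteration, with no external clock.

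### 1.1. Notation

We write $\mathbb 1(x)$ for the indicator of the nonzero entries of $x$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm. A coordinate is *on* if it is nonzero, and *off* otherwise.

## 2. SIGNAL MODEL

The graph is connected and $d$-regular: as in [1], each neighborhood has $d$ elements, including the node itself. We assume $d\ge3$. Let $P$ be the matrix that averages over neighborhoods, and let $W=P^2\succeq0$. Then $W_{vv}=1/d$. Moreover, $W_{vw}\in[d^{-2},d^{-1}]$ if $v,w$ are within distance 2, and $W_{vw}=0$ otherwise.

Node $v$ knows $A_v\in\mathbb R^{m\times n}$, with $m<n$, and $y_v=A_vx_v^\star$. The signals $x_v^\star$ share a support $\Omega$ of size $k$. Given $\lambda\ge0$, $\mu>0$ and step sizes $\tau_v>0$, put
$$Q_v=\tau_vA_v^TA_v,\qquad b_v=\tau_vA_v^Ty_v,\qquad \xi=\sqrt{2\mu}.$$
We always impose the hypothesis $\|Q_v\|<1$ of [1]. From $x_v(0)=0$, DiT computes $z_v=x_v+b_v-Q_vx_v$ and
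$$x_{v,i}(t+1)=\begin{cases}z_{v,i}(t)-\lambda\operatorname{sgn}z_{v,i}(t)&\text{if }|z_{v,i}(t)|>\lambda+\xi\kappa_{v,i}(t),\\0&\text{otherwise.}\end{cases}\tag{1}$$
Here $\kappa_{v,i}(0)=0$, and $\kappa_{v,i}(t)^2=1-\sum_wW_{vw}\mathbb 1(x_{w,i}(t))$ for $t\ge1$. IHT is (1) at a single node, with $\lambda=0$ and $\kappa\equiv1$.

Let $T$ be the last time at which some support changes. We call an instance *easy* if it is rational and every $x_v^\star$ is the unique solution of $A_vx=y_v$ of least $\ell_1$ norm.

## 3. LIMITS OF DISTRIBUTED ITERATIVE THRESHOLDING

### 3.1. Results

**Theorem 1.** *Fix $d\ge3$ and rationals $\lambda\ge0$, $\xi>0$. There are $n,m,k$ and a finite list of triples $(A,y,\tau)$ with the following property. Every connected $d$-regular graph on $V$ nodes has an easy instance, with local data from the list, on which*

1. *every estimate has fewer than $k/100$ nonzero entries at all times $t\le2^V$;*
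2. *every estimate eventually has support exactly $\Omega$.*

**Theorem 2.** *Fix any connected $d$-regular graph with $d\ge3$, and rationals $\lambda\ge0$, $\xi>0$. It is EXP-hard, under polynomial-time reductions, to distinguish easy instances on which every estimate eventually has support $\Omega$ from those on which every estimate always has fewer than $k/100$ nonzero entries. It is also EXP-hard to decide whether a given index lies in the final support of IHT on rational data.*

By the time hierarchy theorem, neither problem has a polynomial-time algorithm.

An instance is *$\Gamma$-bounded* if $\lambda,\mu,\tau_v$ and the entries of $A_v,y_v$ are rationals of at most $\Gamma$ bits, and if $\tau_v\|y_v\|^2$, $(1-\|Q_v\|)^{-1}$, $\mu$, $1/\mu$ and (when $\lambda>0$) $1/\lambda$ are at most $\Gamma$.

**Theorem 3.** *On $\Gamma$-bounded instances, $T\le2^{V(nd\Gamma)^{O(1)}}$.*

Thus the dependence on $V$ in Theorem 1 is optimal up to the constant in the exponent. Also, exact simulation computes the final support of any rational instance in doubly exponential time.

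### 3.2. Convergence

Here $\mathrm{poly}$ denotes a polynomial in $n,d,\Gamma$. The *pattern* at time $t$ is the collection of all $\mathbb 1(x_v(t))$ and $\lambda\operatorname{sgn}x_v(t)$. The first lemma is a quantitative form of the descent argument in [1, 4].

**Lemma 1.** *Both $\sum_{t,v}\|x_v(t+1)-x_v(t)\|^2$ and the number of pattern changes are at most $V\cdot\mathrm{poly}$.*

*Proof.* With $s_i=(\mathbb 1(x_{v,i}))_v$, the functional of [1] equals
$$F=\sum_v\big(\tau_v\|y_v-A_vx_v\|^2+2\lambda\|x_v\|_1\big)+\mu\sum_i\big(2\cdot\mathbf 1^Ts_i-s_i^TWs_i\big)\ge0.$$
The update (1) minimizes $(x-z_{v,i})^2+2\lambda|x|+\xi^2\kappa_{v,i}^2\mathbb 1(x)$. Expand the residuals, and bound the concave last sum by its tangent. This shows that, for $t\ge1$, a step decreases $F$ by at least $\sum_v(1-\|Q_v\|)\|x_v(t+1)-x_v(t)\|^2$. The first step is soft thresholding, so after it $F\le\sum_v\tau_v\|y_v\|^2+2\mu nV$. Also $\|x_v(1)\|^2\le\tau_v\|y_v\|^2$. The first bound follows.

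After the first step, a coordinate that turns on jumps by at least $\xi/\sqrt d$. It cannot turn off more often than it turns on. If $\lambda>0$, a sign reversal at time $t+1$ requires $|z_{v,i}(t)-z_{v,i}(t-1)|>2\lambda$, and $\|z_v(t)-z_v(t-1)\|\le\|x_v(t)-x_v(t-1)\|$. The second bound therefore follows from the first. ∎

*Proof of Theorem 3.* Suppose that the pattern is constant on $[t_0,t_1]$, with $t_0\ge1$, and changes at some node at time $t_1+1$. On its support, this node iterates $x\mapsto Mx+w$ during $[t_0,t_1]$. The matrix $M$ is symmetric with spectrum in $(0,1]$. The node's data have a common denominator $D\le2^{\mathrm{poly}}$.

Suppose first that $w$ is not orthogonal to $\ker(I-M)$. Cramer's rule gives an integer vector in this kernel, of norm at most $2^{\mathrm{poly}}$, that is not orthogonal to $w$. Each step then has length at least $2^{-\mathrm{poly}}$, and Lemma 1 gives $t_1-t_0\le V2^{\mathrm{poly}}$.

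Otherwise, continue the affine orbit forever. Each quantity $z_i(t_0+j)\pm(\lambda+\xi\kappa_i)$ has the form $c_0+\sum_lc_l\rho_l^j$, with distinct eigenvalues $\rho_l\in(0,1)$. We use two facts about the absolute logarithmic Weil height [13, Section 1.5]:

- A field operation on numbers of height at most $H$ gives height at most $2H+\log2$.
- A nonzero algebraic number $c$ of degree $\delta$ and height $H$ satisfies $|\log|c||\le\delta H$.

The $\rho_l$ have degree at most $n$ and height $\mathrm{poly}$. Hence $1-\rho_l$ and $|1-\rho_l/\rho_{l'}|$, for $l\ne l'$, are at least $2^{-\mathrm{poly}}$. The vector $x(t_0)$ has denominator $D^{t_0}$ and norm at most $t_0\|b\|$, so its entries have height at most $t_0\cdot\mathrm{poly}$. Lagrange's formula for the spectral projectors produces the $c_l$ in $\mathrm{poly}$ field operations. They therefore have height at most $t_02^{\mathrm{poly}}$ and degree at most $2\cdot n!$. Thus $|\log|c_l||\le t_02^{\mathrm{poly}}$ whenever $c_l\ne0$.

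For $j\ge t_02^{\mathrm{poly}}$, the leading nonzero term dominates, so all these quantities have constant signs. Their signs determine the node's next pattern, and hence $t_1\le t_02^{\mathrm{poly}}$.

In both cases $t_1+1\le2^{\mathrm{poly}}\max(t_0,V)$. Iterating over the pattern changes counted in Lemma 1 completes the proof. ∎

## 4. CONSTRUCTIONS

### 4.1. Machines

Give each coordinate $g$ a *rate* $q_g\in(0,1)$ and an affine *field* $\phi_g(u)=\phi_g(0)+\sum_{h\ne g}w_{gh}u_h$, where $w_{gh}q_h=w_{hg}q_g$. Set
$$Q_{gg}=q_g,\qquad Q_{gh}=-w_{gh}q_h,\qquad b_g=\lambda+\xi\phi_g(0),\qquad u_g=q_gx_g/\xi.$$
As long as $u_g\ge0$ and $\phi_g\ge-\kappa_g$, iteration (1) reads
$$u_g\leftarrow(1-q_g)u_g+q_g\phi_g\quad\text{if this exceeds }\kappa_gq_g,\qquad u_g\leftarrow0\quad\text{otherwise.}\tag{2}$$
We specify one weight of each linked pair. The other, its *reaction*, is fixed by symmetry. The name of a coordinate also denotes its value $u_g$.

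A *program* has $r$ stages, an integer $N\ge0$, some timers and some sources. A *timer* $(i,j,l,K)$ measures the interval from stage $i$ to stage $j>i$. It is read at stage $l$, where $l>j$ or $l\le i$, and has a rational gain $K=K_1/K_2>0$. A *source* is attached to a stage, and is either an *alarm* or an *input*.

The *machine* of a program consists of latches, followers and clocks. Let $\nu$ bound their total number. Choose a rational $\theta\le1/(5000\nu^2)$ of order $\nu^{-2}$, with $1/\theta\ge K_1+K_2$ for all gains. Every latch $X$ has a follower $X'$ of rate $q_X/\theta$. With $\mathcal R_j=\{R'_p:p>j\}$, the latches are as follows.

| Latch | Rate | Enablers | Inhibitors |
|---|---|---|---|
| Stage $M_j$, $j\le r$ | $\theta^{4j+4}$ | $M'_{j-1}$ if $j>1$; $H'$ of timers ending at $j$; $C'$ of timers read at $j$; $S'$ of sources attached to $j$ | $\mathcal R_r$ |
| Hold $H$ of timer $(i,j,l,K)$ | $\theta^{4j+2}$ | $M_i'$ | $M_j'$, $\mathcal R_r$ |
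| $R_j$, $r<j\le r+N$ | $\theta^{4j+2}$ | $M_r',\dots,M_{j-1}'$ | $M_j'$, $\mathcal R_j$ |
| $M_j$, $r<j\le r+N$ | $\theta^{4j+4}$ | $R_j'$ | $\mathcal R_j$ |
| Output $Z$ | $\theta^{4(r+N)+6}$ | prescribed followers | none |
| Comparator $C$ of a timer | $\theta^2$ | none | its $H'$ |
| Source $S$ | $\theta^2$ | none | none |

The first five rows are the *logic latches*. Each timer has two clocks $a,e$, with
$$1-q_a=\alpha=(1-\theta^4)^{K_1},\qquad1-q_e=\beta=\alpha^{1+1/K}.$$
Each alarm has a clock $s$ of prescribed rate $q_s\le\theta^3$. Put $\eta=5\nu\theta$ and $\varepsilon=\theta q_Z$. Apart from reactions, the fields are
$$\phi_X=1-\tfrac65\sum_{h\text{ inhibits }X}h+\varepsilon\chi_X,\qquad\phi_{X'}=\tfrac32X-\tfrac14,$$
$$\phi_e=\tfrac54-\tfrac65H',\qquad\phi_a=\phi_s=\tfrac54.$$
For a logic latch, $\chi_X=\frac1{10}+\sum_{h\text{ enables }X}(h-\frac54)$. For a comparator, $\chi_C=e-a$. Finally, $\chi_S=s-\frac58$ for an alarm, and $\chi_S=0$ for an input.

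The off-diagonal entries of $\operatorname{diag}(q)^{-1/2}Q\operatorname{diag}(q)^{-1/2}$ have modulus at most $\frac32\sqrt\theta$. Therefore
$$\tfrac12\operatorname{diag}(q)\preceq Q\preceq\tfrac32\operatorname{diag}(q).\tag{3}$$

A machine starts at $u=0$. We assume that always $\kappa_g\in[0.57,1]$, and that $\kappa_g=1$ when $g$ is off, except possibly for input latches and $Z'$. A follower is *high* if it is at least $9/8$.

**Lemma 2.** *The machine obeys (2), and the following rules hold.*

*(a) A latch that is on is at most $1+2\eta-\frac65\sum_{\rm inhibitors}h$. Followers are at most $\frac54+5\eta$. A follower is off whenever its latch is off.*

*(b) A latch with a high inhibitor is off. So is $e$ when $H'$ is high.*

*(c) A latch turns on only if, at the preceding time, all its enablers are high and all its inhibitors are off.*

*(d) If $g$ is on and $\phi_g\ge\frac12$, then $g$ stays on, and its next value is at least $\min(u_g,\phi_g)$.*

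*Proof.* Let $\psi_g$ be the displayed field, without reactions and without the $\varepsilon$ term. We prove $0\le u_g\le(\psi_g+2\eta)_+$ by induction on time. This invariant implies (a) and (b), as well as
$$X'\le\Big(\tfrac54+5\eta-\tfrac95\sum_{h\text{ inhibits }X}h\Big)_+.$$
Every inhibitor set is built from the empty set by repeatedly adding some $X'$ to a subset of the inhibitors of $X$. Its sum is therefore at most $\frac54+5\eta$.

Reaction weights have modulus at most $\frac32\theta$. Thus $|\phi_g-\psi_g|\le\eta$ and $\phi_g\ge-0.51$, so (2) applies, and each $u_h$ moves by at most $3q_h$. Since $\psi_g$ involves only rates at most $\theta q_g$, it moves by at most $\eta q_g$.

Suppose that $g$ is on at time $t+1$. Then $u_g(t)\le\psi_g(t)+2\eta$; if $g$ was off, this holds because $\phi_g(t)>0.57$. Hence
$$u_g(t+1)\le\psi_g(t)+2\eta-\eta q_g\le\psi_g(t+1)+2\eta,$$
which closes the induction.

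For (c), there is nothing to prove for sources. Any other latch that is off receives no reaction, and needs a field above 1 to turn on. An inhibitor that is on exceeds $0.57q_Z$, which outweighs the $\varepsilon$ term. For a logic latch, $\chi_X>0$ forces every enabler above $\frac54-\frac1{10}-5\nu\eta>\frac98$.

Rule (d) follows from (2), since an on coordinate exceeds $0.57q_g$. ∎

Sources and $Z$ stay on once they are on. An alarm turns on at time $(\ln2)/q_s+O(1)$, because $s(t)=\frac54(1-(1-q_s)^t)$ until then.

### 4.2. Timing

A *pulse* is a maximal interval in which a follower is on.

**Lemma 3.** *The run consists of at most $2^N$ rounds, separated by pulses of the $R_j'$. Only the last round can be unfinished. In a round, $M_1,\dots,M_r$ turn on once each, in this order, and the follower $H'$ of each timer $(i,j,l,K)$ has one pulse. This pulse starts after $M_i$ turns on and is high at some time before $M_j$ turns on. It ends after $M_j$ turns on, and is over when $M_j'$ is high. If $M'_r,\dots,M'_{r+N}$ are all high, then $2^N$ rounds are complete.*

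*Proof.* Consider a pair $(X,M)$, which is either a hold and its ending stage or $(R_j,M_j)$. Start with both off, and consider a period in which the inhibitors of $M$ are off.

By (c), $M$ turns on only when $X'$ is high, and by (d) it stays on. The follower $M'$ turns on only when $M>0.83$. Afterwards its field is at least $0.99$, so it stays on, and it stays at least $1/4$ once it gets there.

Until $M'$ reaches $1/4$, we have $\phi_X\ge0.69$, so $X$ cannot turn off. Once $X'$ is on, which requires $X>0.83$, its field remains at least $0.78$ during this time, so it cannot turn off either. After $M'$ reaches $1/4$, rule (c) prevents $X$ from turning on. Rule (a) gives $X\le0.71$, which prevents $X'$ from turning on. So $X$ turns on at most once, and $X'$ has at most one pulse, with the stated properties. Once $M'$ has been high, $X$ stays off.

Let $\mathcal B_j$ consist of all holds and all $M_p,R_p$ with $p\le j$. We prove a claim by induction on $j\ge r$. Start with $\mathcal B_j$ off, and consider a period in which $\mathcal R_j$ is off. Then the lemma holds with $j-r$ in place of $N$. Moreover, once $M_r',\dots,M_j'$ are all high, the holds and the $R_p$ in $\mathcal B_j$ stay off.

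For $j=r$, this follows from (c), (d) and the analysis of pairs. For $j>r$, the follower $R_j'$ has at most one pulse, and the induction hypothesis applies until it starts. By (c), it starts only after $2^{j-1-r}$ complete rounds, with the holds and lower $R_p$ off. During the pulse, no latch of $\mathcal B_{j-1}$ turns on, and all of them are off once $R_j'$ is high. The hypothesis therefore applies again when the pulse ends, which has happened by the time $M_j'$ is high. ∎

Call a time $t\ge\varepsilon^{-2}$ *settled* if no latch switches in $[t-\varepsilon^{-2},t+1]$. A comparator can turn off only during a pulse of its hold, and turn on only outside one. With Lemma 3, each latch therefore switches at most $2(2^N+1)$ times. So the number of unsettled times is less than some
$$\Lambda=2^{O(\nu\log\nu)},\qquad\Lambda\ge\varepsilon^{-2},$$
which does not depend on when the sources turn on. Below, constants in $O(\Lambda)$ depend only on the gains.

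**Lemma 4.** *Suppose that all sources eventually turn on. Then all $2^N$ rounds occur. Let $t_l$ be the time at which $M_l$ turns on in a given round. Up to $O(\Lambda)$, $t_l$ is the maximum of*

- *the time of the preceding stage (zero for the very first);*
- *the times at which the sources attached to $l$ turn on;*
- *the values $t_j+K(t_j-t_i)$ of the timers $(i,j,l,K)$.*

*If $l\le i$, the last value refers to the previous round, and is omitted in the first round.*

*The pulse of a timer's hold has endpoints $t_i+O(\Lambda)$ and $t_j+O(\Lambda)$. Its comparator is off from $t_j$ until $t_j+K(t_j-t_i)+O(\Lambda)$, and then on until the next pulse. Finally, $Z$ and $Z'$ are on at every settled time at which the latches of all enablers of $Z$ are on.*

*Proof.* Examine the window before a settled time, taking the latches from slowest to fastest. Inductively, the inhibitors of a latch are off or high. If the latch is on, they are off by (b). It then comes within $2\eta$ of 1, and its follower within $5\eta$ of $5/4$, in $O(\log(1/\eta)/q_Z)$ further steps. The window is long enough for all latches.

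Consequently, at a settled time, each follower is off or high according to its latch. Also, an off logic latch has an on inhibitor or an off enabler, since otherwise its field would exceed 1. This proves the claim about $Z$.

At a settled time no $R_j$ is on: otherwise $M_j$ would be on and would inhibit it. If all stage latches are on, then so is every $M_j$, since for the least exception $R_j$ would be on. In that case all rounds are complete. Otherwise, let $l$ be the first stage that is off. Every hold with $i<l\le j$ is on, so $M_l$ is waiting for a comparator or a source.

Every interval of length $\Lambda$ contains a settled time. It follows that the pulse of a hold starts, and becomes high, at time $t_i+O(\Lambda)$, and ends at time $t_j+O(\Lambda)$.

The comparator is on when this pulse starts. For the first pulse, this is because $e(1)>a(1)$ turns it on at time 2. For later pulses, it is because $M_l$ has turned on since the previous one. The comparator then turns off at time $t_i+O(\Lambda)$ and stays off for the rest of the pulse.

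Write $\bar a=\frac54-a$ and $\bar e=\frac54-e$. We have
$$\bar a(t+1)=\alpha\bar a(t)+\varepsilon q_a^2\,C(t)/q_C.$$
At the moment $C$ turns off, $\bar a$ therefore lies in $[\varepsilon^3/2,5/4]$. Likewise, $e=0$ when $H'$ is high. From then until $C$ turns on, either $e(t+1)=0$ or
$$\bar e(t+1)=\beta\bar e(t)+\tfrac65q_eH'(t).$$
So $\bar e\in[\varepsilon^2/2,5/4]$ when the pulse ends, and afterwards $e$ is on. Since $\alpha^\Lambda\le e^{-1/\varepsilon}$, we get, until $C$ turns on,
$$\bar a(t)=\alpha^{t-t_i+O(\Lambda)},\qquad\bar e(t)=\beta^{t-t_j+O(\Lambda)}.$$
Meanwhile the field of $C$ is exactly $1+\varepsilon(\bar a-\bar e)$. As $\beta=\alpha^{1+1/K}$, it first exceeds 1 at time $t_j+K(t_j-t_i)+O(\Lambda)$.

By (c), $M_l$ cannot turn on before the preceding stage, its comparators and its sources. Once these are on, it turns on by the next settled time. ∎

### 4.3. Embedding in the network

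Every connected graph has an ordering $1,\dots,V$ of its nodes in which consecutive nodes are within distance 3 [14]. Place machines with at most $\nu$ coordinates on a final segment of this ordering. The first has no input, and each later one has exactly one.

**Lemma 5.** *There is an easy instance, with $k=d^8\nu+3$, in which the machines start at time 2. Until the last machine's $Z'$ turns on, the machines obey Lemmas 2–4, each input turns on one or two steps after the preceding machine's $Z'$, and all estimates have fewer than $k/100$ nonzero entries. If the last $Z'$ turns on, all estimates eventually have support $\Omega$. For fixed $d,\lambda,\xi$, the instance is computable in polynomial time. Finitely many machine types give a finite list of local data, independent of the graph.*

*Proof.* We build the instance in four steps. In the first two, the run starts from zero with the thresholds that apply for $t\ge1$.

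*Links.* Greedily color the nodes with $d^8$ colors, so that nodes within distance 8 differ. Reserve $\nu$ indices per color, and two further indices $\omega_1,\omega_2$. Call this index set $\Omega_1$.

Each machine uses the indices of its node's color, with two exceptions. Its input latch uses the index of the preceding $Z'$, and the last $Z'$ uses $\omega_1$. If two consecutive machines are at distance 3, choose a neighbor of the earlier one on a shortest path between them. At their shared index, give this neighbor an isolated *relay* coordinate of rate $1/2$ and field 1. All other coordinates in $\Omega_1$ are isolated, with rate $1/2$ and field 0, and stay off.

The users of a colored index form groups, each within distance 3 of a node of that color. Different groups are at distance at least 3 and do not interact. A machine coordinate sees no other user of its index within distance 2, except that an input or a $Z'$ may see one. Thus $\kappa\ge\sqrt{1-2/d}>0.57$, and the assumptions of Section 4.1 hold. An input or relay has field exactly 1 while off, so it turns on precisely when another user within distance 2 is on.

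*Beacons.* At each node, turn one idle coordinate into a *beacon*: $\omega_2$ at node $V$, and $\omega_1$ elsewhere. Let $(Q_0,b_0)$ be the data of the other coordinates in $\Omega_1$. By (3), $\gamma I\preceq Q_0\preceq I/2$ for an explicit $\gamma>0$. Choose a rational
$$G\ge4\big(\|b_0\|+k(\lambda+\xi)\big)/(\gamma\xi).$$
Give the beacon rate $q$, constant field term $1-1/(4d^2)$, and off-diagonal column $-qGQ_0\mathbf 1$. Call the resulting data $(Q_1,b_1)$, and the beacon's normalized value $u_*$.

The beacon adds $\xi Gu_*Q_0\mathbf 1$ to $b_0$. Thresholding never increases moduli. So, whatever the thresholds, $\|x_0\|\le(\|b_0\|+\xi Gk)/\gamma$ while $u_*\in[0,1]$. For small $q$, the beacon's field is then within $1/(8d^2)$ of its constant term, which keeps $u_*$ in $[0,1]$. Since $\sqrt{1-d^{-2}}\le1-1/(2d^2)$, the beacon turns on precisely when its index is on within distance 2, and then stays on.

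For small $q$ we also have $Q_1\succ0$ and $\|Q_1\|\le3/4$. The vector $x_1^\star=Q_1^{-1}b_1$ is positive: its normalized beacon entry $u_*^\star$ exceeds $1/2$, and its other entries form $Q_0^{-1}b_0+\xi Gu_*^\star\mathbf 1$.

No beacon is on before the last $Z'$. If that turns on, the beacons at all nodes other than $V$ follow, by induction on the distance from $V$. By Lemma 1, applied to the finished instance, the pattern is eventually constant, so the iterates converge because $Q_1\succ0$. At a node whose beacon is on, the limit has $u_*\ge1/2$ and $|z_i-x_i|\le\lambda+\xi$ for all $i$. Hence
$$\|x_0-\xi Gu_*\mathbf 1\|\le\xi G/4,$$
and all of $\Omega_1$ is on. In particular $\omega_2$ is on at a neighbor of $V$, so the beacon of $V$ turns on too.

*Initialization.* The first DiT step uses the threshold $\lambda$, and we now cancel its effect. Add one common index $o$ and one index per color. A node uses the index $f$ of its own color; the others are isolated, with diagonal entry $1/2$ and $b=0$.

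Let $\zeta$ be $b_1$ soft-thresholded at $\lambda$, and put $p=\zeta+b_1-Q_1\zeta$. For a large square integer $L$, set $\delta=L^{-3/2}$ and
$$Q_{ff}=Q_{oo}=1-\delta,\qquad Q_{fo}=\delta/2,\qquad Q_{\Omega_1f}=p/L,\qquad Q_{\Omega_1o}=0,$$
$$b_f=L+\lambda,\qquad x_o^\star=2(b_f-p^Tx_1^\star/L)/\delta,\qquad b_o=(1-\delta)x_o^\star.$$
Then $b=Qx^\star$, where $x^\star$ equals $x_1^\star$ on $\Omega_1$, equals $x_o^\star>0$ at $o$, and vanishes elsewhere. We take $\Omega=\Omega_1\cup\{o\}$. Since $\|p\|^2/L^2=o(\delta)$, Schur complements give $0\prec Q\prec I$ for large $L$.

At time 1 we have $x_f=L$, so $z(1)$ vanishes on $\Omega_1$ and these coordinates are all off at time 2. The deficit $x_o^\star-x_o$ is $2L+O(1)$ at time 1. It is updated to $\delta(x_o^\star-x_o)+\delta x_f/2+\lambda$, so it stays in $[0,3L]$ and $o$ stays on. Also,
$$z_f=\delta x_f+\tfrac\delta2(x_o^\star-x_o)+p^T(x_1^\star-x_{\Omega_1})/L=O(L^{-1/2}),$$
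because $\|x_{\Omega_1}\|\le\|Q_1^{-1}\|\|b_1\|$. The threshold of $f$ is at least $\xi\sqrt{1-1/d}$ from time 1 on. By induction, $f$ is off at all times $t\ge2$, and $\Omega_1$ evolves as described above. Until the last $Z'$ turns on, a node has at most $\nu+d+2<k/100$ nonzero entries.

*Sensing matrices.* Diagonalize $Q$ by rational Cholesky elimination. Write each positive rational pivot $u/v=uv/v^2$ as a sum of rational squares, using the binary expansion of $uv$. This gives a rational $A$ with $A^TA=Q$ and independent columns. Pad it with zero rows to a common $m$, and with a block of norm less than 1 on new rows and columns so that $n>m$. Put $\tau=1$ and $y=Ax^\star$. The new coordinates stay off, and the instance is easy.

All requirements on $G$, $1/q$ and $L$ are polynomial lower bounds in $k$, $1/\gamma$ and $\|b_0\|$, so the construction takes polynomial time. A node's data depend only on its machine, its color, its input and relay indices, and whether it is last. ∎

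### 4.4. Proof of Theorem 1

Give every node the program with $r=3$, $N=0$, the timer $(1,2,3,1)$ and one source attached to stage 2. Let $M_3'$ enable $Z$. The source is an alarm at node 1 and an input elsewhere. Here $\Lambda$ is an absolute constant.

By Lemma 4, $t_1=O(\Lambda)$ and $t_3=2t_2+O(\Lambda)$. The times $T_v$ at which the successive $Z'$ turn on are therefore finite and satisfy $T_v\ge2T_{v-1}-c$, for an absolute constant $c>0$. Choose the alarm so that $T_1\ge c+4$. Then $T_V>2^V$, and Lemma 5 gives both assertions. ∎

### 4.5. Proof of Theorem 2

*A piecewise affine map.* Fix a deterministic two-stack automaton that decides an EXP-complete language in $2^{|w|^{O(1)}}$ steps on input $w$. We may assume that each step changes the stack heights by at most one, that the stacks are never empty, and that halting states persist.

Number its symbols and states within $\{0,\dots,B/4-1\}$, and encode a word $s_1\cdots s_h$ by $\sum_i(4s_i+1)B^{-i}$. Treating the state as a word of length one, a configuration becomes a point of $[0,1]^3$. A number within $1/B$ of the code of a word beginning with $s$ lies in $J_s=[4s/B,(4s+3)/B]$, and these intervals are disjoint.

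On each box $J$ formed by three such intervals, the transition is an affine map $\Phi_J$. Its state component is constant. Each stack component has slope $B^{-\Delta h}$, where $\Delta h$ is the change of height. For a large constant $L'$, define componentwise
$$\Phi(v)=\sum_J\max\big(0,\Phi_J(v)-L'\operatorname{dist}_{\ell_1}(v,J)\big).$$
Then $\Phi=\max(0,\Phi_J)$ on $J$. In the same way, define a function $Y$ equal to 1 on the boxes of the accepting state and to 3 on the other boxes.

*One step as a schedule.* We build a block of stages, first ignoring the errors in Lemma 4. Its first five stages, the *load stages*, occur at times
$$O,\qquad O+U,\qquad O+U(2i+v_i)\quad(i=1,2,3).\tag{4}$$
Say that a stage *stores* $X$ at scale $\sigma$ if it occurs at time $O+\sigma X$. Consider quantities that lie in $[c_1U,c_2U]$ for all $v\in[0,1]^3$, with constants $c_1,c_2>0$. We can append stages that perform the following operations on them.

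- *Copy.* Suppose that $X$ is stored at scale $\sigma$. A timer from the first stage to that stage, with gain $\sigma'/\sigma-1$, expires at $O+\sigma'X$. For large $\sigma'$, this is after all existing stages.
- *Multiply by a positive rational.* Only the nominal scale changes.
- *Take a maximum.* One stage reads two copying timers with the same $\sigma'$.
- *Subtract.* Suppose that $X_1-X_2\ge c_1U$, and take $K>c_2/c_1$ and $\sigma$ large. Copy $X_2$ at scale $(1+K)\sigma$, and then $X_1$ at scale $K\sigma$; these occur in that order. A timer between them with gain $K$ expires at $O+K(1+K)\sigma(X_1-X_2)$.

Sums are available through $X_1+X_2=cU-((cU-X_1)-X_2)$ with $c$ large. Adding large multiples of $U$ keeps all intermediate quantities positive. We can therefore store $UY(v)$ and the five outputs
$$U,\qquad2U,\qquad U(1+2i+\Phi_i(v))\quad(i=1,2,3).$$

Next append two *test stages*, with a large scale $\sigma$. The first copies $2U$ at scale $\sigma$. The second reads a *test timer*, which copies $UY(v)$ at scale $\sigma$. It also reads an auxiliary timer of gain 1, which runs from the stage storing $UY(v)$ to the first test stage.

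Finally, the load stages of the next block read timers that copy the five outputs at a common large scale $\sigma_*\ge4B$. Whenever $\Phi(v)\in[0,1]^3$, they have the form (4) with
$$O'=O+\sigma_*U,\qquad U'=\sigma_*U,\qquad v'=\Phi(v).$$

A round consists of two such blocks, each feeding the other. Every timer then satisfies $l>j$ or $l\le i$, as required. The stages and gains do not depend on $w$.

Choose $N=|w|^{O(1)}$ so that the automaton halts before the last round. Attach five alarms to the load stages of the first block. Set their rates so that they ring at the times (4), up to $O(1)$, with $O=U=U_0$ and $v$ the initial configuration. They have no effect in later rounds. Let $Z$ be enabled by two followers of the first block: $C'$ of the test timer and $H'$ of the auxiliary timer.

*Errors.* Define $O$, $U$ and $v$ for each block from its actual load times, using (4). A block has a fixed number of stages, and the recursion in Lemma 4 is Lipschitz. Hence
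$$U'=\sigma_*U+O(\Lambda),\qquad v'=\Phi(v)+O(\Lambda/U).$$
For large $U_0$, the unit after $j$ steps is at least $(2B)^jU_0/2$.

Measure the error in the code of a word of height $h$ in units of $B^{-h}$. On the correct box, $\Phi$ does not increase this error. After $j$ steps, heights are at most $h_0+j$, where $h_0=O(|w|)$. So step $j$ adds at most $2^{-j}\,O(\Lambda B^{h_0}/U_0)$ to the error.

Take $U_0$ to be a sufficiently large multiple of $\Lambda B^{h_0}$. All errors then stay below one unit, and by induction $v$ always lies in the correct box. Since $\nu=O(N)$, the alarm rates and all other data have polynomially many bits.

*The verdict.* When the auxiliary hold turns on, the test comparator is off. The hold's pulse ends at $O+2\sigma U+O(\Lambda)$, and the comparator turns on at $O+\sigma UY(v)+O(\Lambda)$.

If $Y(v)=3$, the two enablers of $Z$ are never on together in that round. If $Y(v)=1$, their latches are both on for more than $\Lambda$ steps, and Lemma 4 turns on $Z$ and $Z'$. Thus $Z'$ is eventually on if the automaton accepts $w$, and is never on otherwise.

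Lemma 5, applied to this single machine, proves the assertion for DiT. For IHT, run the machine directly with $\kappa\equiv1$ and $\lambda=0$. Factor $Q=A^TA$ as in Lemma 5, put $y=AQ^{-1}b$, and ask about the index of $Z'$. ∎

## 5. CONCLUSIONS

For worst-case rational data in exact arithmetic, the convergence theorem for DiT admits an exponential time bound in the network size and nothing better. It also admits no efficiently checkable characterization of successful detection. Polynomial rates therefore need further assumptions, such as a margin from the thresholds or random data. The prediction problem is EXP-hard and solvable in doubly exponential time; its exact complexity remains open.
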